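# A feasible direction algorithm for nonlinear semidefinite programming: generic convergence to local solutions for analytic data under Robinson's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, possibly nonconvex problems with a nonlinear semidefinite constraint. The convergence theorem for the structure-preserving algorithm FDIPA GSDP gives stationary accumulation points, which need not be Karush–Kuhn–Tucker (KKT) points. We change its dual matrix, deflection and line search. The new method is deterministic, uses only first derivatives, and produces interior points with decreasing objective. Assume that a feasible level set is compact and satisfies Robinson's condition. Then every accumulation point is a KKT point, and for analytic data the whole sequence converges. Suppose also that the scaling matrix is kept fixed. For analytic data, almost every linear perturbation of the objective that satisfies these assumptions, almost every initial step and almost every interior starting point, the limit is then a strict local minimizer. The error is $O(e^{-ck/\log k})$. Constraint nondegeneracy is not assumed, and the constraint is not perturbed.

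## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad A(x)\preceq 0, \tag{1}$$

where $A(x)$ is a symmetric $q\times q$ matrix. Neither $f$ nor $A$ is assumed convex. Vector inequalities can be included as diagonal blocks. We write

$$\Omega=\{A\preceq0\},\quad \Omega^\circ=\{A\prec0\},\quad \Omega_a=\{x\in\Omega: f(x)\le a\},\quad \Omega_a^\circ=\Omega_a\cap\Omega^\circ .$$

Building on [2, 3], Roche, Herskovits, Bazán and Zúñiga [1] proposed a feasible direction method whose linear systems preserve the structure of $A(x)$. Their Theorem 2 states that accumulation points are stationary, with a multiplier that need not be symmetric or positive semidefinite. Its regularity assumption forces $\dim\ker A(x)\le1$. Convergence to a local solution, the aim announced in [1], does not follow, and Example 1 shows that it can fail from almost every starting point.

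We reach that aim for generic analytic problems with a modified method. Throughout, $\Omega_a$ is compact and satisfies Robinson's condition. We proceed in three stages.

1. For locally Lipschitz derivatives, all accumulation points are KKT points. For analytic data, the sequence converges with finite length (Theorem 1).
2. For $C^\infty$ data, a fixed scaling matrix and almost every initial step, almost no starting point leads to a strict saddle with an active manifold (Theorem 2). These saddles may be nonisolated and may have many multipliers.
3. For analytic data, a fixed scaling matrix, and almost every linear perturbation of $f$, initial step and starting point, the limit is a strict local minimizer (Theorem 3).

KKT accumulation points are known for primal-dual interior methods [4]. The feasible first-order method of Xu, Pong and Sze [5] reaches approximate KKT points under Robinson's condition, and its sequence is proved to converge in the convex case. Arahata, Okuno and Takeda [6] obtain second-order stationary accumulation points by computing Hessians and directions of negative curvature.

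Saddle avoidance without Hessians was proved for smooth problems in [7]. The closest results to ours are those of Davis and Drusvyatskiy [8], who introduced active strict saddles, and of Davis, Drusvyatskiy and Jiang [9]. Both obtain local minimizers of generic semialgebraic problems. The first uses proximal subproblems for weakly convex functions. The second adds noise at each iteration and, applied to (1), projects onto $\Omega$. To our knowledge, no such result was available for a deterministic first-order interior method with nonconvex matrix constraints. The difficulty is that interior iterates never reach the active manifold, and the iteration map is not defined at a boundary saddle.

Section 2 collects definitions and auxiliary results, and Section 3 states the algorithm. Sections 4 and 5 contain the convergence proofs. Section 6 discusses the computation of the direction.

## 2 Basic concepts

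### 2.1 Notation

Vectors carry the Euclidean norm $|\cdot|$. Matrices carry the trace inner product and the Frobenius norm $\|\cdot\|$. The adjoint of the derivative $DA(x)$ is $DA(x)^*$. On $\Omega^\circ$ we set

$$S=-A,\qquad b=-\log\det S,\qquad \tau=\operatorname{tr}S^{-1},\qquad E(v)=S^{-1/2}(DA\,v)S^{-1/2}.$$

The symmetric matrix $H(x)$ is defined by $v^\top Hv=\|E(v)\|^2$. Differentiation and the arithmetic-geometric mean inequality give

$$\nabla b^\top v=\operatorname{tr}E(v),\qquad \tau\ge q\,e^{b/q}. \tag{2}$$

A subscript $k$ denotes evaluation at the iterate $x^k$. The positive constants $c,C$ may change from line to line. They may depend on the problem and on the sequence, but not on $k$.

### 2.2 Definitions

**Definition 1** A point $x\in\Omega$ is a *KKT point* if there is a multiplier $Z\succeq0$ with $\nabla f(x)+DA(x)^*Z=0$ and $ZA(x)=0$.

**Definition 2** *Robinson's condition* holds at $x\in\Omega$ if $A(x)+DA(x)h\prec0$ for some $h$.

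Regularity in [1] means that $Z\mapsto DA(x)^*Z$ is injective on $\{Z\in\mathbb R^{q\times q}:ZA(x)=0\}$. It fails when $\dim\ker A(x)\ge2$, since that space then contains a nonzero skew-symmetric matrix. It implies Robinson's condition: if the latter fails, separation gives a nonzero $Z\succeq0$ in that space with $DA(x)^*Z=0$.

The next two definitions adapt those of [8] to (1). They assume $C^\infty$ data.

**Definition 3** Let $x^*$ be a KKT point, and let the $r$ columns of $U$ be an orthonormal basis of $\ker A(x^*)$. A $C^\infty$ submanifold $M\ni x^*$ is an *active manifold* at $x^*$ if:

- (a) $A$ has constant rank on $M$ near $x^*$;
- (b) $T_{x^*}M=\{h:U^\top(DA(x^*)h)U=0\}$;
- (c) some multiplier has rank $r$.

By (b), $x^*$ is a critical point of $f|_M$. If $r=0$, then $M$ is a neighborhood of $x^*$.

**Definition 4** A KKT point is a *strict saddle* if it has an active manifold $M$ and the Hessian of $f|_M$ at that point has a negative eigenvalue.

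A nondegenerate, strictly complementary KKT point has an active manifold; see [10]. Definition 3 also allows degenerate constraints, for instance repeated diagonal blocks. Without an active manifold, even the projected gradient method can converge to a point of negative curvature from a set of positive measure [11].

### 2.3 Some auxiliary results

We use Sard's theorem, Lebesgue's density theorem and the following classical facts.

- **Łojasiewicz inequality** [12]. Let $\Psi$ be real analytic, $\mathcal K$ compact and $\Psi^*\in\mathbb R$. There are $\theta\in(1/2,1)$ and $C,\varepsilon>0$ such that $|\Psi-\Psi^*|^\theta\le C|\nabla\Psi|$ on $\mathcal K\cap\{|\Psi-\Psi^*|\le\varepsilon\}$.
- **Stratification** [12]. A semianalytic subset of $\mathbb R^n$ is a countable union of analytic submanifolds.
- **Splitting lemma** [13]. Near a critical point, a $C^\infty$ function can be written in suitable coordinates $(z',z'')$ as a constant, plus a nonsingular quadratic form in $z'$, plus a $C^\infty$ function $g(z'')$. Here $g$, $\nabla g$ and $\nabla^2g$ vanish at $0$.

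The first lemma is a form of the usual invariant cone argument.

**Lemma 1** *Let $J\in\mathbb R^{n\times n}$ have an eigenvalue larger than $1$. There are a norm $|\cdot|_J$, a nonempty open cone $\mathcal C$ and $\varepsilon_0>0$ with the following property. For any $R>0$, no sequence with $\Delta_0\in\mathcal C$ and $|\Delta_0|_J\le R$ satisfies*

$$|\Delta_{k+1}-J\Delta_k|_J\le\varepsilon_0|\Delta_k|_J,\qquad |\Delta_{k+1}-\Delta_k|_J\le\varepsilon_0R \tag{3}$$

*at every index with $|\Delta_k|_J\le R$.*

**Proof** Write $u=u_1+u_2$ along the invariant subspaces for the eigenvalues of modulus $>1$ and $\le1$. Choose $\varepsilon_0\le1/2$ and norms on these subspaces such that

$$|Ju_1|_J\ge(1+3\varepsilon_0)|u_1|_J,\qquad |Ju_2|_J\le(1+\varepsilon_0)|u_2|_J.$$

Put $|u|_J=\max(|u_1|_J,|u_2|_J)$ and $\mathcal C=\{|u_1|_J>|u_2|_J\}$.

Suppose $\Delta_k\in\mathcal C$ and $|\Delta_k|_J\le R$. The first inequality in (3) gives $\Delta_{k+1}\in\mathcal C$ and $|\Delta_{k+1}|_J\ge(1+2\varepsilon_0)|\Delta_k|_J$. The second then gives $|\Delta_k|_J\le R/2$, and hence $|\Delta_{k+1}|_J\le R$. By induction the sequence is bounded and grows geometrically, which is impossible. ∎

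The next lemma follows the approach to generic problems of Drusvyatskiy, Ioffe and Lewis [14].

**Lemma 2** *Let $f$ and $A$ be analytic, and let $f_v(x)=f(x)-v^\top x$. For almost every $v$, each KKT point for the objective $f_v$ has an active manifold on which the Hessian of $f_v$ at that point is nonsingular.*

**Proof** The sets $\{x\in\Omega:\operatorname{rank}A(x)=j\}$ are semianalytic. Hence $\Omega$ is a countable union of submanifolds on which the rank is constant, and it suffices to treat one of them, $M$.

For $x\in M$, let $N_x$ be the normal space and let $U$ be an orthonormal basis of $\ker A(x)$. Let $C_x$ be the image of the positive semidefinite cone under

$$L_x:Y\mapsto DA(x)^*(UYU^\top).$$

The projector $\Pi$ onto $\ker A$ is smooth on $M$. Differentiating $A\Pi=0$ gives $U^\top(DA(x)h)U=0$ for $h\in T_xM$. Thus the range of $L_x$ lies in $N_x$.

Define $F(x,u)=\nabla f(x)+u$ on the normal bundle, which has dimension $n$. A point $x\in M$ is a KKT point for $f_v$ exactly when $v=F(x,u)$ for some $u\in C_x$.

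The set $\{(x,u):u\in C_x\}$ is $\sigma$-compact. Let $\operatorname{int}$ denote interior in $N_x$. Then $u\in\operatorname{int}C_x$ exactly when, for some integer $j$, all the points $u\pm u_i/j$ lie in $C_x$, where the $u_i$ are the projections of the coordinate vectors onto $N_x$. So the set $\{(x,u):u\in C_x\setminus\operatorname{int}C_x\}$ is Borel. Its fibers are null by convexity. By Fubini's theorem it is null, and so is its image under $F$. We discard this image and the critical values of $F$.

For the remaining $v$, we have $u\in\operatorname{int}C_x$. Then $L_x$ maps onto $N_x$, which is (b). Linear maps commute with relative interiors of convex sets, so $u=L_xY$ for some $Y\succ0$, which is (c).

Finally, let $G=0$ be local defining equations of $M$ and write $u=DG(x)^\top\mu$. The derivative of $F$ is

$$(h,\dot\mu)\mapsto\nabla^2(f+\mu^\top G)h+DG^\top\dot\mu,\qquad h\in T_xM.$$

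It is onto, so the form $\nabla^2(f+\mu^\top G)$ is nonsingular on $T_xM$. This form is the Hessian of $f_v|_M$. ∎

## 3 An SDP algorithm that limits the growth of the barrier

### 3.1 Basic ideas

**Assumption 1** $\Omega_a$ is compact and $\Omega_a^\circ\ne\emptyset$.

**Assumption 2** $f$ and $A$ are differentiable on $\mathbb R^n$, with locally Lipschitz derivatives.

**Assumption 3** Robinson's condition holds at every point of $\Omega_a$.

We first show why the algorithm of [1] has to be changed. Muramatsu [15] found a similar failure for affine scaling.

**Example 1** Take

$$f(x)=x_1,\qquad S(x)=\begin{pmatrix}1+x_1&x_2\\x_2&1-x_1\end{pmatrix}.$$

Then $\Omega$ is the unit disc and $(-1,0)$ is the only KKT point. For each unit vector $u$, the vectors $(\partial_1A)u$ and $(\partial_2A)u$ are orthonormal, so all points are regular in the sense of [1].

Run the algorithm of [1] with $B=\Lambda=I$ and $\varphi=1$. All its assumptions hold. In its notation, the two linear systems give

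$$d_0=-\frac{(1,0)}{1+\tau},\qquad d_1=-\frac{\tau x}{1+\tau},\qquad \tau=\frac2{1-|x|^2},$$

and $\rho\le|d_0|^2\le1/9$. Each step lowers $f$ by at least $\eta\xi t|d_0|$, so $\sum_k t_k\rho_k<\infty$. Each step multiplies $x_2$ by $1-t\rho\tau/(1+\tau)$. Hence $x_2$ has a nonzero limit whenever its initial value is nonzero, and no accumulation point is a KKT point.

In this example the iterates approach the boundary too quickly. We therefore restrict the growth of $b$ in each iteration. For $B\succ0$ define

$$\|v\|_x^2=v^\top(H+\tau B)v,\qquad \kappa(x)=K(b(x)),\qquad K(u)=\frac1{32\log(e+u^2)}. \tag{4}$$

The direction $d(x)$ is the solution of

$$\min_d\ \nabla f^\top d+\tfrac12d^\top Bd\quad\text{s.t.}\quad \nabla b^\top d+\tfrac12\|d\|_x^2\le\kappa(x). \tag{5}$$

We put $\ell(x)=\|d(x)\|_x$. The matrix $H$ gives the usual Dikin ellipsoid. The term $\tau B$ accounts for the curvature of $A$, as in the moving balls method [16]. Chen, Chen and Bletzinger [17] studied a related continuous-time flow that balances objective and barrier gradients.

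Problem (5) is strictly convex, and $d=0$ is strictly feasible. It therefore has a unique solution and a unique multiplier $\rho\ge0$, which satisfy

$$\big[B+\rho(H+\tau B)\big]d=-\nabla f-\rho\nabla b. \tag{6}$$

Equivalently,

$$\nabla f+DA^*Z=-(1+\rho\tau)Bd,\qquad Z:=\rho S^{-1/2}\big(I+E(d)\big)S^{-1/2}. \tag{7}$$

With $\Lambda=\rho S^{-1}$, this reads

$$(1+\operatorname{tr}\Lambda)Bd+DA^*Z=-\nabla f,\qquad \Lambda(DA\,d)+ZA=-\rho I. \tag{8}$$

This is system (14) of [1], with $B$ rescaled and $-\rho I$ in place of $-\rho\Lambda$. The matrix $\Lambda$ commutes with $A(x)$ by construction, but it has no positive lower bound.

### 3.2 The algorithm

**Parameters.** $\eta,\nu\in(0,1)$ and $\bar t\in(0,1]$.

**Initial data.** $x\in\Omega_a^\circ$, $B\succ0$ and $t=\bar t$.

**Step 1. Search direction.** Compute $d$ from (5), and set $\ell=\|d\|_x$.

**Step 2. Line search.** Replace $t$ by the first of $t,\nu t,\nu^2t,\dots$ for which $A(x+td)\prec0$ and

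$$f(x+td)\le f(x)+\eta t\nabla f(x)^\top d,\qquad b(x+td)\le b(x)+t\big(\kappa(x)-\ell^2/4\big). \tag{9}$$

**Step 3. Updates.** Set $x:=x+td$, choose a new $B$, keep $t$, and return to Step 1.

If $d=0$, then $\rho=0$ and $\nabla f(x)=0$, and the sequence is constant from then on. Keeping the last accepted step is the stabilization used by Muşat and Boumal [18].

**Assumption 4** There are $\beta_1,\beta_2>0$ with $\beta_1I\preceq B_k\preceq\beta_2I$ for all $k$.

## 4 Global convergence

Assumptions 1–4 hold in this section. We first show that the line search is well defined. We then show that about half of the iterations, at least, supply a positive semidefinite multiplier estimate.

**Lemma 3** *On $\Omega_a^\circ$ we have*

$$-\nabla f^\top d=d^\top Bd+\rho(\kappa+\ell^2/2), \tag{10}$$

$$\ell\le2\sqrt q+1,\qquad |d|\le C\tau^{-1/2}\le Ce^{-b/(2q)}. \tag{11}$$

*There is $t_*>0$ such that every $t\le t_*$ passes the tests of Step 2.*

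**Proof** Multiplying (6) by $d$ and using $\rho(\nabla b^\top d+\ell^2/2-\kappa)=0$ gives (10). By (2), $|\nabla b^\top d|\le\sqrt q\,\ell$, so $\ell^2/2\le\kappa+\sqrt q\,\ell$. Together with $\beta_1\tau|d|^2\le\ell^2$, this gives (11).

Since $b$ is bounded below on $\Omega_a^\circ$, the directions are bounded. All trial segments thus lie in a compact set on which $\nabla f$ and $DA$ have a Lipschitz constant $L$. By (10), the test on $f$ holds when $Lt\le2(1-\eta)\beta_1$.

Next,

$$S(x+td)\succeq S^{1/2}(I-X)S^{1/2},\qquad X=tE(d)+\tfrac L2t^2|d|^2S^{-1}.$$

The last term is positive semidefinite with trace at most $Ct^2\ell^2$. So $\|X\|\le2t\ell\le1/2$ for all $t$ below a uniform threshold, and then $x+td\in\Omega^\circ$. Since $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,

$$b(x+td)-b(x)\le\operatorname{tr}X+\|X\|^2\le t(\kappa-\ell^2/2)+Ct^2\ell^2.$$

This proves the test on $b$ for small $t$. ∎

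The steps $t_k$ are nonincreasing, bounded away from zero, and of the form $\bar t\nu^j$. They are therefore eventually equal to a constant $t$. Also $b_k\le b_0+k/32$. For $k\ge2$ we obtain

$$f_k-f_{k+1}\ge c\big(|d^k|^2+\kappa_k\rho_k\big),\qquad \kappa_k\ge c/\log k. \tag{12}$$

In particular, $f_k$ decreases to a limit $f^*$, $d^k\to0$ and $\kappa_k\rho_k\to0$. We call an index $k$ *centered* if $\ell_k\le1/2$.

**Lemma 4** *At least $k/2-C$ of the first $k$ indices are centered. Along the centered indices, $\rho_k\to0$, the quantities $\rho_k\tau_k$ and $Z_k$ are bounded, and*

$$Z_k\succeq0,\qquad \langle Z_k,S_k\rangle\le\tfrac32q\rho_k,\qquad |\nabla f_k+DA_k^*Z_k|\le C|d^k|. \tag{13}$$

**Proof** Once the step is constant, a centered iteration raises $b$ by at most $t/32$. Any other iteration lowers it by at least $t/32$. Since $b$ is bounded below, the count follows.

At a centered index, $\|E(d)\|\le1/2$. Hence

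$$\tfrac12\rho S^{-1}\preceq Z\preceq\tfrac32\rho S^{-1},$$

which gives the first two relations in (13).

By Assumption 3 and compactness, there is $\mu>0$ such that each $x\in\Omega_a$ admits an $h$ with $|h|\le C$ and $A+DA\,h\preceq-\mu I$. Pairing with $Z$ and using (7) gives

$$\tfrac\mu2\rho\tau\le\langle Z,S\rangle-h^\top DA^*Z\le\tfrac32q\rho+C+C(1+\rho\tau)|d|.$$

Since $d^k\to0$, this bounds $\rho_k\tau_k$ on the centered indices with $\tau_k\ge12q/\mu$.

On any set of indices where $\tau_k$ is bounded, $b_k$ is bounded by (2). There $\kappa_k$ is bounded away from zero, so $\rho_k\to0$. Together these facts show that $\rho_k\tau_k$ is bounded and $\rho_k\to0$ along all centered indices. The remaining claims follow from (7). ∎

The second part of the next theorem uses the Łojasiewicz inequality in the manner of [19].

**Theorem 1** *Under Assumptions 1–4, every accumulation point of $\{x^k\}$ is a KKT point. If $f$ and $A$ are analytic, then $\sum_k|x^{k+1}-x^k|<\infty$, and the sequence converges to a KKT point.*

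**Proof** By Lemma 4, the accumulation points of the centered iterates are KKT points.

Let $k$ be a large index that is not centered, and let $k'$ be the next centered index. For $k\le j<k'$ we have $b_j\ge b_{k'}+t(k'-j)/32$. By (11) and the lower bound on $b$, it follows that $|d^j|\le Ce^{-c(k'-j)}$. Therefore

$$|x^{k'}-x^k|\le\sum_{i\ge1}\min\Big(\sup_{j\ge k}|d^j|,\ Ce^{-ci}\Big)\longrightarrow0.$$

This proves the first assertion.

For analytic data, put $e_k=f_k-f^*$. If some $e_k=0$, the sequence is eventually constant by (12). Otherwise consider the analytic function

$$\Psi(x,Z,V)=f(x)+\langle Z,A(x)+VV^\top\rangle.$$

For centered $k$, the points $(x^k,Z_k,S_k^{1/2})$ are bounded. At these points $\Psi=f_k$, $\nabla_Z\Psi=0$ and

$$\|\nabla_V\Psi\|^2=4\operatorname{tr}(Z_kS_kZ_k)\le C\rho_k.$$

The Łojasiewicz inequality, (13) and (12) give, for large centered $k$,

$$e_k^{2\theta}\le C(|d^k|^2+\rho_k)\le C(\log k)(e_k-e_{k+1}).$$

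By convexity of $u\mapsto u^{1-2\theta}$, we get $e_{k+1}^{1-2\theta}-e_k^{1-2\theta}\ge c/\log k$ at these indices. At the others this difference is nonnegative. Lemma 4 then yields

$$e_k\le C(\log k/k)^{1/(2\theta-1)}.$$

The exponent exceeds $1$. So, by (12) and the Cauchy–Schwarz inequality, there is $\alpha>0$ with

$$\sum_{j=k}^{2k-1}|x^{j+1}-x^j|\le C(ke_k)^{1/2}\le Ck^{-\alpha}.$$

Summing over $k=2^i$ completes the proof. ∎

## 5 Convergence to local solutions

In this section $f$ and $A$ are $C^\infty$, Assumptions 1 and 3 hold, and $B_k=B$ is fixed. Once the step is constant, the algorithm iterates the map

$$T_t(x)=x+td(x),\qquad x\in\Omega^\circ.$$

We first describe how the iterates approach a boundary point with an active manifold. We then rescale around them, so that $T_t$ has a smooth limit. At a strict saddle this limit has an unstable fixed point.

### 5.1 Local coordinates

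Let $x^*$ be a KKT point with an active manifold $M$ and $r\ge1$. A constant orthogonal change of basis in $\mathbb R^q$ does not affect the algorithm. We may thus assume $S(x^*)=\operatorname{diag}(0,S_{22}(x^*))$ with $S_{22}(x^*)\succ0$. Near $x^*$ put

$$V=S_{22}^{-1}S_{21},\qquad \Sigma=S_{11}-S_{12}V,\qquad P=\begin{pmatrix}I&0\\V&I\end{pmatrix}.$$

Then $S=P^\top\operatorname{diag}(\Sigma,S_{22})P$, and

$$DS\,v=P^\top\begin{pmatrix}D\Sigma\,v&(DV\,v)^\top S_{22}\\S_{22}\,DV\,v&DS_{22}\,v\end{pmatrix}P.$$

Consequently $b=-\log\det\Sigma-\log\det S_{22}$, $\tau\ge\operatorname{tr}\Sigma^{-1}$, and

$$\|v\|_x^2=\|\Sigma^{-1/2}(D\Sigma\,v)\Sigma^{-1/2}\|^2+\langle\Sigma^{-1},Q_x(v)\rangle+Q'_x(v), \tag{14}$$

where

$$Q_x(v)=2(DV\,v)^\top S_{22}(DV\,v)+(v^\top Bv)(I+V^\top V),$$

$$Q_x'(v)=\|S_{22}^{-1/2}(DS_{22}\,v)S_{22}^{-1/2}\|^2+(v^\top Bv)\operatorname{tr}S_{22}^{-1}.$$

Both are quadratic in $v$ and smooth in $x$ on a full neighborhood of $x^*$.

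Choose a chart $x=\chi(z,w)$ with $\chi(0)=x^*$ and $M=\{w=0\}$. We write functions in these coordinates and put $\phi(z)=f(z,0)$. We choose $z=(z',z'')$ as in the splitting lemma for $\phi$, with residual part $g(z'')$.

By (a), $\Sigma(z,0)=0$. By (b), $\mathcal A=D_w\Sigma(0)$ is injective. By (c), $s=\nabla_wf(0)$ equals $\mathcal A^*Y^*$ for some $Y^*\succ0$. As $(z,w)\to0$,

$$\Sigma=\mathcal Aw+o(|w|),\qquad f=\phi(z)+s^\top w+o(|w|). \tag{15}$$

At feasible points $\Sigma\succeq0$. So, at feasible points near $x^*$,

$$s^\top w=\langle Y^*,\Sigma\rangle+o(|w|)\ge c|w|. \tag{16}$$

In particular, $x^*$ is a strict local minimizer if $\nabla^2\phi(0)\succ0$.

**Lemma 5** *If $x^k\to x^*$, then $\ell_k\to0$. Moreover, there are a vector $\omega^*$ and positive numbers $\sigma_k\to0$ such that $\mathcal A\omega^*\succ0$, $s=\mathcal A^*\big((\mathcal A\omega^*)^{-1}\big)$, and*

$$\rho_k/\sigma_k^2\to1,\qquad w_k/\sigma_k^2\to\omega^*,\qquad \nabla\phi(z_k)/\sigma_k\to0. \tag{17}$$

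**Proof** We have $b_k\to\infty$ and $\kappa_k\to0$. By (9), this forces $\liminf\ell_k=0$.

*Step 1: (17) holds along every subsequence on which $\ell_k\to0$.*

Along such a subsequence, Lemma 4 gives $\rho\to0$ and $\rho\tau\le C$. Thus $Y=\rho\Sigma^{-1}$ is bounded. Since $w_k\ne0$, (16) shows that $\nabla f(x^*)\ne0$. By (13), $Z$ stays away from zero, so $\rho\tau\ge c$. Now (6) gives, for every $v$,

$$|(\nabla f+\rho\nabla b)^\top v|\le(\tau^{-1}+\rho)\,\ell\,\|v\|_x=o(\rho)\|v\|_x. \tag{18}$$

Let $v$ be a coordinate direction in $w$. Then $\|v\|_x=O(1/\rho)$ by (14), and (18) yields $s-\mathcal A^*Y\to0$. Hence

$$s^\top w=\langle Y,\Sigma\rangle+o(|w|)=r\rho+o(|w|).$$

By (16), $w=O(\rho)$. Each accumulation point $\omega$ of $w/\rho$ satisfies $\mathcal A\omega\succ0$ and $s=\mathcal A^*((\mathcal A\omega)^{-1})$. It is therefore the unique critical point $\omega^*$ of the strictly convex function $s^\top\omega-\log\det\mathcal A\omega$. Note that $s^\top\omega^*=r$.

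Let $v$ be a coordinate direction in $z$. Then $D\Sigma\,v=O(|w|)=O(\rho)$, so $\|v\|_x=O(\rho^{-1/2})$ and $\nabla b^\top v=O(1)$. From (18) we obtain $\nabla\phi(z)=o(\sqrt\rho)$.

For all $k$, define

$$\sigma_k^{2r}=\frac{\det S(x^k)}{\det(\mathcal A\omega^*)\,\det S_{22}(x^*)}.$$

Along the subsequence, $\sigma_k^2/\rho_k\to1$. This completes Step 1.

*Step 2: $\ell_k\to0$.* Put

$$\gamma_k=\frac{\sigma_k}{\sigma_{k+1}},\qquad \pi_k=\frac{|\nabla g(z''_k)|}{\sigma_k},\qquad \psi_k=\frac{f_k-f^*-g(z_k'')}{\sigma_k^2}.$$

By (9), for large $k$,

$$\gamma_k\le\exp\Big(\frac t{2r}\big(\kappa_k-\ell_k^2/4\big)\Big). \tag{19}$$

In particular, $\limsup\gamma_k\le1$. By Step 1, along any subsequence with $\ell_k\to0$ we have $z_k'=o(\sigma_k)$, $\pi_k\to0$ and $\psi_k\to r$. So for each $\varepsilon>0$ there is $\varepsilon'>0$ such that, for large $k$,

$$\pi_k\ge\varepsilon\ \text{ or }\ |\psi_k-r|\ge\varepsilon\quad\Longrightarrow\quad \ell_k\ge\varepsilon'\ \text{ and }\ \gamma_k\le1-\varepsilon'. \tag{20}$$

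We have $\tau_k\ge(\det\Sigma_k)^{-1/r}\ge c\sigma_k^{-2}$. By (11), $|z_{k+1}-z_k|\le C\sigma_k$. Since $\nabla^2g(0)=0$, it follows that

$$\pi_{k+1}\le\gamma_k(\pi_k+o(1)).$$

For large $k$, (20) shows that $\pi_k$ decreases geometrically while it is at least $\varepsilon$. From below $\varepsilon$, it cannot exceed $2\varepsilon$ in one step. Hence $\pi_k\to0$.

It follows that $g(z''_{k+1})-g(z''_k)=o(\sigma_k^2)$. As $f_{k+1}\le f_k$,

$$\psi_{k+1}\le\gamma_k^2(\psi_k+o(1)). \tag{21}$$

The same reasoning, with thresholds $r+\varepsilon$ and $r+2\varepsilon$, gives $\limsup\psi_k\le r$.

Suppose that $\limsup\ell_k>0$. By (19) and (21), there is $\varepsilon\in(0,r)$ with $\psi_k\le r-\varepsilon$ infinitely often. For large $k$, (20) and (21) show that this inequality passes from $k$ to $k+1$. It therefore holds for all large $k$. By (20), $\liminf\ell_k>0$, a contradiction. ∎

### 5.2 The rescaled iteration

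**Lemma 6** *Suppose that $x^k$ converges to a strict saddle $x^*$. Then $\ell_k\to0$. There are also a closed ball $\mathcal B$ with center $y^*$ and, for large $k$, diffeomorphisms $X_k$ onto a fixed neighborhood of $x^*$, such that:*

- *(i) $X_k(\mathcal B)\subset\Omega^\circ$, and $y_k:=X_k^{-1}(x^k)\to y^*$;*
- *(ii) the maps $\hat T_k=X_k^{-1}\circ T_t\circ X_k$ converge in $C^1(\mathcal B)$ to a map $\hat T$, and $J=D\hat T(y^*)$ has an eigenvalue larger than $1$;*
- *(iii) $|\hat T_k(y)-y|\le C\ell(X_k(y))$ on $\mathcal B$;*
- *(iv) $X_{k+1}^{-1}\circ X_k$ is affine, and its linear part $L_k$ tends to $I$.*

**Proof** If $r=0$, then $\nabla f(x^*)=0$ and $\kappa(x^*)>0$. So $d=-B^{-1}\nabla f$ near $x^*$. We take $X_k$ to be the identity. The matrix $J=I-tB^{-1}\nabla^2f(x^*)$ has an eigenvalue larger than $1$, and the other claims are immediate.

Let $r\ge1$. Lemma 5 gives $\ell_k\to0$.

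*Scaled data.* Let $\vartheta=(\sigma,\bar z,p)$ be a parameter near $0$, and let $y=(\zeta,\omega)$ be near $y^*=(0,\omega^*)$. Set $X(y)=\chi(\bar z+\sigma\zeta,\sigma^2\omega)$ and

$$\hat f(y)=p^\top\zeta+\int_0^1\Big[(1-u)\,\zeta^\top\nabla^2\phi(\bar z+u\sigma\zeta)\zeta+\nabla_wf(\bar z+\sigma\zeta,u\sigma^2\omega)^\top\omega\Big]du,$$

$$\hat\Sigma(y)=\int_0^1D_w\Sigma(\bar z+\sigma\zeta,u\sigma^2\omega)\,\omega\,du,\qquad \hat b=-\log\det\hat\Sigma-\log\det(S_{22}\circ X).$$

These are smooth in $(\vartheta,y)$, including at $\sigma=0$. When $\sigma>0$ and $p=\nabla\phi(\bar z)/\sigma$, Taylor's formula gives

$$f\circ X=\phi(\bar z)+\sigma^2\hat f,\qquad \Sigma\circ X=\sigma^2\hat\Sigma,\qquad b\circ X=\hat b-2r\log\sigma.$$

At $\vartheta=0$,

$$\hat f=\tfrac12\zeta^\top\nabla^2\phi(0)\zeta+s^\top\omega,\qquad \hat b=-\log\det\mathcal A\omega+\text{const}. \tag{22}$$

Write a direction as $d=DX(y)\delta=\sigma v$, where $v=D\chi\cdot(\delta_\zeta,\sigma\delta_\omega)$. Define symmetric matrices $\hat B$ and $\hat N$ by $\delta^\top\hat B\delta=v^\top Bv$ and $\delta^\top\hat N\delta=\|d\|_x^2$. By (14),

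$$\delta^\top\hat N\delta=\|\hat\Sigma^{-1/2}(D\hat\Sigma\,\delta)\hat\Sigma^{-1/2}\|^2+\langle\hat\Sigma^{-1},Q_x(v)\rangle+\sigma^2Q_x'(v).$$

Both matrices thus extend smoothly to $\sigma=0$, and $\hat B\succeq0$. At $\vartheta=0$, the first term vanishes only if $\delta_\omega=0$, and the second only if $\delta_\zeta=0$. Hence $\hat N\succ0$ near $(0,y^*)$.

*Scaled direction.* With $\hat\rho=\rho/\sigma^2$, the optimality equations of (5) for an active constraint become

$$\nabla\hat f+\hat\rho\nabla\hat b+(\hat B+\hat\rho\hat N)\delta=0,\qquad \nabla\hat b^\top\delta+\tfrac12\delta^\top\hat N\delta=\kappa. \tag{23}$$

Treat $\kappa$ as a further parameter. At $(\vartheta,\kappa,y)=(0,0,y^*)$ we have $\nabla\hat f=-\nabla\hat b=(0,s)\ne0$. So $(\delta,\hat\rho)=(0,1)$ solves (23). The Jacobian with respect to $(\delta,\hat\rho)$ is

$$\begin{pmatrix}G&\nabla\hat b\\ \nabla\hat b^\top&0\end{pmatrix},\qquad G=\hat B+\hat N\succ0,$$

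which is nonsingular. The implicit function theorem gives a smooth solution $\delta(\vartheta,\kappa,y)$ with $\hat\rho>0$. By convexity, it represents $d(X(y))$ when $\sigma>0$, $p=\nabla\phi(\bar z)/\sigma$ and $\kappa=\kappa(X(y))$.

Let $\mathcal D=D_y\delta(0,0,y^*)$, and let $\mathcal T$ be the orthogonal complement of $(0,s)$. Differentiating (23) shows that $\mathcal D$ maps into $\mathcal T$, and that

$$\tilde h^\top G\mathcal Dh=-\tilde h^\top\nabla^2(\hat f+\hat b)h\qquad(h,\tilde h\in\mathcal T).$$

So $\mathcal D|_{\mathcal T}$ is self-adjoint for the inner product defined by $G$. Choose $h=(h_\zeta,0)\in\mathcal T$ with $h_\zeta^\top\nabla^2\phi(0)h_\zeta<0$. By (22), $h^\top G\mathcal Dh>0$. Hence $\mathcal D$ has a positive eigenvalue.

*Scaled step.* By Taylor's formula,

$$\chi^{-1}\big(\chi(u)+D\chi(u)h\big)=u+h+\mathcal Q(u,h)[h,h],$$

where $\mathcal Q$ is a smooth family of bilinear maps. For our step, $h=t\sigma(\delta_\zeta,\sigma\delta_\omega)$. The last term therefore contains the factor $\sigma^2$, and it remains smooth after division by $\sigma$ or $\sigma^2$. Thus

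$$X^{-1}\big(X(y)+t\,DX(y)\delta\big)=y+t\delta+\mathcal R(\vartheta,y,\delta), \tag{24}$$

where $\mathcal R$ is smooth and $\mathcal R=O(|\delta|^2)$.

Let $X_k$ correspond to $\vartheta_k=(\sigma_k,z_k,\nabla\phi(z_k)/\sigma_k)$. By (17), $\vartheta_k\to0$ and $y_k=(0,w_k/\sigma_k^2)\to y^*$. Since $\hat\Sigma\succ0$ near $(0,y^*)$, (i) holds for a small ball $\mathcal B$.

Both $K$ and $K'$ vanish at infinity. Hence $\kappa\circ X_k=K(\hat b-2r\log\sigma_k)$ tends to $0$ in $C^1(\mathcal B)$. Now (24) gives (ii), with $J=I+t\mathcal D$. It also gives (iii), because $\ell^2=\delta^\top\hat N\delta\ge c|\delta|^2$.

Finally, $L_k=\operatorname{diag}(\gamma_kI,\gamma_k^2I)$. By (iii), $\hat T_k(y_k)\to y^*$, so $w_{k+1}/\sigma_k^2\to\omega^*\ne0$. Comparison with (17) gives $\gamma_k\to1$, which proves (iv). ∎

### 5.3 Avoidance of saddles

For an integer $j\ge1$, let $W(t,j)$ be the set of points whose entire orbit under $T_t$ stays in $\Omega^\circ\cap\{\ell\le1/j\}$.

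**Proposition 1** *Suppose that $x^k$ converges to a strict saddle, with final step $t$. Then there are $N$ and $j$ such that $x^N$ belongs to $W(t,j)$ but is not a Lebesgue density point of it.*

**Proof** Apply Lemma 1 to the matrix $J$ of Lemma 6, and use the norm $|\cdot|_J$ throughout. Choose $R$ small and then $N$ large. By (i), (ii) and (iv), we can arrange that for $k\ge N$ the ball of radius $R$ around $y_k$ lies in $\mathcal B$, and that $L_kD\hat T_k-J$ has operator norm at most $\varepsilon_0$ on it.

Let $x'\in W(t,j)$ be near $x^N$, and put $\Delta_k=X_k^{-1}(T_t^{k-N}(x'))-y_k$. Whenever $|\Delta_k|_J\le R$, the next term is defined and

$$\Delta_{k+1}=L_k\big(\hat T_k(y_k+\Delta_k)-\hat T_k(y_k)\big).$$

The mean value inequality gives the first condition in (3). By (iii),

$$|\Delta_{k+1}-\Delta_k|_J\le|L_k-I|_J\,R+C(1/j+\ell_k).$$

Choose $j$ large and then increase $N$, independently of $x'$. The second condition in (3) then holds, and $x^N\in W(t,j)$.

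By Lemma 1, $W(t,j)$ is disjoint from

$$\{X_N(y_N+\Delta):\Delta\in\mathcal C,\ |\Delta|_J\le R\}.$$

This set has positive lower density at $x^N$, because $X_N$ is a diffeomorphism and $\mathcal C$ is an open cone. ∎

The use of a generic initial step in the next proof is taken from [18].

**Theorem 2** *Let $f$ and $A$ be $C^\infty$, let Assumptions 1 and 3 hold, and keep $B\succ0$ fixed. For almost every $\bar t\in(0,1]$, the starting points in $\Omega_a^\circ$ whose sequence converges to a strict saddle form a null set.*

**Proof** Let $O\subset\Omega^\circ$ be the open set where $-B^{-1}\nabla f$ violates the constraint of (5). Outside $O$ we have $d=-B^{-1}\nabla f$. On $O$ the constraint is active and $\rho>0$. Its gradient with respect to $d$ is nonzero, since $d=0$ is strictly feasible. By the implicit function theorem, $d$ is smooth on $O$.

So $d$ is Borel, and at each point it agrees with one of two smooth fields $d^{(1)},d^{(2)}$ defined on open sets.

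For each $x$, the function $t\mapsto\det(I+t\,Dd^{(i)}(x))$ is a nonzero polynomial. By Fubini's theorem, for almost every $t$ both maps $x\mapsto x+td^{(i)}(x)$ are local diffeomorphisms outside a null set. For such $t$, preimages of null sets under $T_t$ are null. For almost every $\bar t$, this holds for all the steps $t=\bar t\nu^m$, $m\ge0$, at once. Fix such a $\bar t$.

The sets $W(\bar t\nu^m,j)$ are Borel. In each, the points that are not density points form a null set. Let $\mathcal N$ be the countable union of these null sets.

By Proposition 1, a sequence converging to a strict saddle has an iterate in $\mathcal N$. Its starting point lies in the preimage of $\mathcal N$ under a finite composition of maps $T_{\bar t\nu^m}$. There are countably many such compositions, and each preimage is null. ∎

**Theorem 3** *Let $f$ and $A$ be real analytic. For almost every $v\in\mathbb R^n$ the following holds. Suppose that the problem*

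$$\min\ f(x)-v^\top x\quad\text{s.t.}\quad A(x)\preceq0$$

*satisfies Assumptions 1 and 3, and apply the algorithm to it with a fixed $B\succ0$. Then, for almost every $\bar t\in(0,1]$ and almost every $x^0\in\Omega_a^\circ$, the whole sequence converges to a strict local minimizer $x^*$ of this problem. Moreover,*

$$|x^k-x^*|\le C\exp(-ck/\log k)\qquad(k\ge2),$$

*with constants that may depend on the sequence.*

**Proof** Take $v$ as in Lemma 2, and write $f$ for the perturbed objective. By Theorem 1, the sequence converges to a KKT point $x^*$. By Lemma 2, $x^*$ has an active manifold on which the Hessian of $f$ is nonsingular. By Theorem 2, for almost every $\bar t$ and $x^0$ this Hessian has no negative eigenvalue. It is therefore positive definite. So $x^*$ is a strict local minimizer, directly if $r=0$ and by (15)–(16) if $r\ge1$.

Put $e_k=f_k-f^*$. If $r=0$, then $e_k\le C|\nabla f_k|^2\le C|d^k|^2$ for large $k$. If $r\ge1$, then (17) gives $z_k=o(\sigma_k)$, and (15) gives $e_k/\rho_k\to s^\top\omega^*=r$. In both cases (12) yields, for large $k$,

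$$e_{k+1}\le(1-c/\log k)\,e_k.$$

Hence $e_k\le C\exp(-ck/\log k)$. By (12) again, $|x^k-x^*|\le C\sum_{j\ge k}e_j^{1/2}$. This gives the stated bound with a smaller $c$. ∎

## 6 Implementation details

The entries of $H$ are $\operatorname{tr}\big((\partial_iA)S^{-1}(\partial_jA)S^{-1}\big)$. After one Cholesky factorization of $S(x)$, each matrix $S^{-1}(\partial_jA)S^{-1}$ takes $2q$ solves with $S(x)$, against $q$ solves per variable in [1]. A band or sparse factorization can be used as it is there. The factorization that tests $A(x+td)\prec0$ also gives $b(x+td)$. No eigenvalue of $A(x)$ is needed.

To solve (5), first try $\rho=0$. If the constraint is violated, $\rho$ is the unique positive root of

$$\nabla b^\top d_\rho+\tfrac12\|d_\rho\|_x^2=\kappa,$$

where $d_\rho$ solves (6). This is a secular equation of the kind used in trust region methods. After simultaneous diagonalization of $H$ and $B$, which costs $O(n^3)$ operations, each evaluation costs $O(n)$. Our analysis assumes that this root is computed exactly.

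## 7 Conclusions

We modified the feasible direction method of [1] while keeping its structured linear algebra, its interior descent sequence and its use of first derivatives only. On a compact level set satisfying Robinson's condition, stationary accumulation points are replaced by KKT points. For analytic data the whole sequence converges. With fixed $B$, its limit is a strict local minimizer for almost every linear perturbation of the objective, initial step and starting point.

Quasi-Newton updates satisfying Assumption 4 are covered by Theorem 1 only. We have not treated equality constraints or saddles without an active manifold, and we report no numerical tests.
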